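\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rf}{\mathcal{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tm}{t^{min}}
\newcommand{\tM}{t^{max}}
\newcommand{\etal}{\textit{et al.}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Heavy-traffic response times of fixed-priority real-time systems that discard late jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We determine the heavy-traffic limit of response times on one processor under preemptive fixed priorities, when late jobs are discarded. The limit concerns many light independent tasks, with deadlines in a fixed range bounded away from zero and a mean utilization that approaches one from either side. It is described by a reflection equation indexed by the priority level. We solve this equation when the demand is asymptotically Brownian, as it is for Poisson releases and for periodic releases with staggered offsets. Busy periods then obey Smoluchowski's coagulation equation, with priority in the role of time. If the tasks near utilization one also share a common deadline, the response time distribution up to that deadline is explicit. At utilization one, a small job of lowest priority misses that deadline with limiting probability $1-2/\sqrt{\pi e^{1+\gamma}}\approx 0.487$, where $\gamma$ is Euler's constant. For finite systems with integer parameters and given release times, we compute the exact response time distribution of a job in pseudo-polynomial time.
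\end{abstract}}

\maketitle

\section{Introduction}

\IEEEPARstart{D}{iscarding} a job at its deadline keeps an overload from spreading, and it is a common assumption in probabilistic real-time analysis. It also makes the backlog hard to describe. The work that disappears at a deadline depends on which job holds it, so the total backlog no longer determines its own evolution. Analyses therefore usually settle for upper bounds.

Zagalo \etal~\cite{zagalo} study fixed-priority tasks whose jobs are discarded at the next release. They replace the demand by a Brownian motion, keep the discarded work in the backlog, and obtain inverse Gaussian approximations of response times when the mean utilization $\bar u$ is smaller than $1$. The means of these distributions diverge as $\bar u\to1$, whereas the actual system never holds more than one job per task. Thus the discarded work cannot be neglected in heavy traffic. We ask what the heavy-traffic law of the discarding system itself is.

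The answer can be explicit. Take $n$ tasks with the same period and the same bounded execution time law up to scale, with coefficient of variation $\sigma$, staggered offsets, and $\bar u=1+z\sigma/\sqrt n$ (Example~\ref{ex:main}). We prove that the deadline miss probability of the last task converges, for every real $z$, to
\begin{equation}\label{eq:intro}
\Psi(z)=1-\frac{g(z)}{\sqrt{2e^{1+\gamma}}}\exp\left(-\int_0^z g(w)\,dw\right),
\qquad
g(z)=\frac{2\,\E\big[((N+z)^+)^2\big]-1}{z},
\end{equation}
where $N$ is standard normal and $\gamma$ is Euler's constant. Our method is to follow the schedule as the priority level varies. Each new task lengthens the existing busy periods until some of them merge, and discarding only changes the rate at which a busy period grows.

We obtain the following results:
\begin{itemize}
\item a steady-state heavy-traffic limit for many light independent tasks with renewal, staggered periodic or Poisson releases, and deadlines in a fixed compact subset of $(0,\infty)$, on both sides of $\bar u=1$ (Theorem~\ref{thm:limit}),
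\item when the limiting demand is Brownian, a description of this limit by the unique solution of a coagulation equation (Theorem~\ref{thm:coag}),
\item when moreover the tasks near utilization one share a deadline, the response time distribution up to that deadline in closed form, including \eqref{eq:intro} (Theorem~\ref{thm:closed}),
\item for given integer release times and independent integer execution times, an exact analysis of a job with discarding, in time polynomial in the sum of the periods (Theorem~\ref{thm:exact}).
\end{itemize}
For general renewal releases the limiting demand is not Brownian. In that case we characterize the limit but have no formula for it.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:ht} constructs the limit and proves convergence. Section~\ref{sec:tda} computes response times, Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:future} lists open questions. Table~\ref{tab:not} collects the notation.

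\begin{table}[t]
\centering
\caption{Main notation}\label{tab:not}
\begin{tabular}{cl|cl}
$\lambda_k,m_k,s_k^2$ & release rate, execution time mean and variance & $X_y$ & scaled net demand of level $y$\\
$\bar u$, $v$ & mean utilization, demand deviation & $\beta_y$, $I_y$, $L_y$ & backlog, idle time, discarded work\\
$x$ & limit of $(\bar u-1)/v$ & $a_y(t)$ & age of the current busy period\\
$G$ & deadline distribution near utilization one & $\theta_x$ & inverse of $I_x$\\
$\varphi(a)$ & $\int_0^a(1-G)$ & $\nu_x,\bar\nu_x,\mu_x$ & busy period measure, its tail and its mean
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

Probabilistic schedulability analysis is surveyed in \cite{davis}. D\'iaz \etal~\cite{diaz} analyze periodic tasks exactly when late jobs run to completion. With discarding, Manolache \etal~\cite{manolache} explore the state space of non-preemptive systems, and Chen \etal~\cite{dawn} treat one probabilistic task under a given supply. For preemptive fixed priorities there are Monte Carlo estimates \cite{bozhko} and upper bounds valid over all sporadic release patterns \cite{refuted,busy}. We fix the release process and look for the actual distribution. We know of no earlier exact analysis of this model that is polynomial in the number of tasks. The idea of adding priority levels one at a time is classical in queueing theory \cite{gaver}, and we follow \cite{zagalo} in reading response times from idle times.

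Heavy-traffic analysis of real-time queues began with Lehoczky \cite{lehoczky}. Limits with abandonment are known for first-in-first-out service \cite{ward} and for EDF, where Kruk \etal~\cite{kruk} obtain a doubly reflected Brownian motion. In those limits the scalar workload determines the state, which is not so in ours. Atar \etal~\cite{atar} develop a reflection map for a continuum of priorities and apply it to fluid limits.

In the absence of discarding, the link with coagulation is known. The excursions of a Brownian motion merge according to the additive kernel as its drift varies \cite{bertoin00,bertoin02}, and the same process describes parking \cite{chassaing}. This is the case $\varphi(a)=a$ of our equations. To our knowledge, the limit with discarding, the kernel it produces and formula \eqref{eq:intro} are new. Our uniqueness proof for the coagulation equation uses a distance between tails, as Fournier and Lauren\c{c}ot do \cite{fournier}. Our steady state is built backwards in time, in the manner of Loynes \cite{loynes}.

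\section{Model}\label{sec:model}

\subsection{Probabilistic real-time tasks}

The tasks $\tau_1,\dots,\tau_n$ are listed from the highest to the lowest priority and run preemptively on one processor. Jobs of one task are served in order of release. A job that is unfinished at its deadline is discarded, and the service it has received is not recovered.

Execution times are mutually independent, and independent of releases and deadlines. Those of $\tau_k$ are identically distributed, with mean $m_k$ and variance $s_k^2$. The task $\tau_k$ has release rate $\lambda_k$ and relative deadline distribution $G_k$. We set $u_k=\lambda_km_k$, $\bar u_k=\sum_{i\le k}u_i$ and $\bar u=\bar u_n$. Releases are defined on the whole line, and $N_k(t)$ counts those of $\tau_k$ in $(0,t]$, with the usual sign convention for $t<0$. We consider three release models.
\begin{itemize}
\item[(R)] The releases are independent stationary renewal processes, and the deadline of a job is the next release of its task, as in \cite{zagalo}.
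\item[(S)] The releases are periodic with deterministic offsets, and deadlines are again the next releases.
\item[(P)] The releases are independent Poisson processes, and relative deadlines are drawn independently from $G_k$.
\end{itemize}
The \emph{demand deviation} $v>0$ is given by $v^2=\sum_k\lambda_ks_k^2$ in (R) and (S), and by $v^2=\sum_k\lambda_k(s_k^2+m_k^2)$ in (P). The system is \emph{started at $s$} if all jobs released at or before $s$ are deleted.

\begin{definition}[Response time]
The \emph{tagged job} is an additional job of lowest priority, released at time $0$ with execution time $C>0$. Its response time $R$ is the first instant by which $\tau_1,\dots,\tau_n$ have left $C$ units of idle time since $0$. It misses a relative deadline $D$ if and only if $R>D$.
\end{definition}

In (R) and (S), every job of $\tau_k$ is a tagged job for $\tau_1,\dots,\tau_{k-1}$, since its predecessor is gone when it is released. Our miss probabilities always refer to one job. This differs from the feasibility criterion of \cite{zagalo}, which places a supremum over all jobs inside the probability.

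\subsection{Elements of probability}\label{sec:prob}

We write $B$ for a standard Brownian motion, $N$ for a standard normal variable, $\Phi$ for its distribution function, and $\id(t)=t$. The reflection of a function on $[s,\infty)$ is $\Rf f(t)=f(t)-\inf_{s\le r\le t}f(r)$.

A \emph{subordinator} $\theta$ is a nondecreasing L\'evy process. Let $\nu$ be its L\'evy measure, $\bar\nu(t)=\nu((t,\infty))$, and $\E e^{-q\theta(c)}=e^{-c\psi(q)}$. We use the following standard facts \cite{levy}. At continuity points, $\bar\nu(t)=\lim_{c\downarrow0}\Pr(\theta(c)>t)/c$. The closed range of $\theta$ is Lebesgue null if the drift is zero, and otherwise has positive measure in every neighborhood of $0$. If the drift is zero, then $\psi(q)/q$ is the Laplace transform of $\bar\nu$. For $f\ge0$ with $f(0)=0$, the compensation formula gives
\begin{equation}\label{eq:comp}
\E\sum_c f(\Delta\theta(c))\,e^{-q\theta(c)}=\frac1{\psi(q)}\int f(t)e^{-qt}\,\nu(dt).
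\end{equation}
Finally, suppose that the drift is zero, that $\nu$ is infinite and that $\mu=\int t\,\nu(dt)<\infty$. The renewal theorem \cite{bhs} states that the overshoot of $\theta$ above $K$ converges in law, as $K\to\infty$, to the law with density $\bar\nu/\mu$.

Let $\theta^0_x(c)=\inf\{t:B(t)+xt<-c\}$. For $x<0$ this variable is inverse Gaussian with mean $c/|x|$. For every $x$,
\[
\Pr(\theta^0_x(c)>t)=\Phi\Big(\frac{xt+c}{\sqrt t}\Big)-e^{-2xc}\,\Phi\Big(\frac{xt-c}{\sqrt t}\Big).
\]
The derivative of this expression at $c=0$ is
\begin{equation}\label{eq:kappa}
\kappa_x(t)=\frac{2\Phi'(x\sqrt t)}{\sqrt t}+2x\,\Phi(x\sqrt t).
\end{equation}
Put $h(z)=\E[((N+z)^+)^2]=(1+z^2)\Phi(z)+z\Phi'(z)$ and $g(z)=(2h(z)-1)/z$, with $g(0)=\sqrt{8/\pi}$. Differentiation in $t$ shows that
\begin{equation}\label{eq:intkappa}
\int_0^t\kappa_x=\sqrt t\,g(x\sqrt t),\qquad\text{and for $x<0$,}\qquad
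\int_0^\infty\kappa_x=\frac1{|x|},\qquad \int_t^\infty\kappa_x=\frac{2h(x\sqrt t)}{|x|}.
\end{equation}

\subsection{Backlog process}

Fix $0<\tm\le\tM<\infty$. A \emph{job system} is a locally finite set of jobs together with a scale $v>0$. Each job has a release time $r$, a relative deadline $D\in[\tm,\tM]$, an execution time $C$ and a real \emph{level} $y$. Priorities are totally ordered, and a smaller level means a higher priority. Let
\[
M=\sum_{\text{jobs}}\frac Cv\,\delta_{(y,r,D)},\qquad X_y(t)=\frac{W_y(t)-t}{v},
\]
where $W_y(t)$ is the work of level at most $y$ released in $(0,t]$, with the same sign convention as $N_k$. We omit the third coordinate of $M$ when it is unrestricted. For the system started at $s$, let $\beta_y$, $I_y$ and $L_y$ be the backlog, the cumulative idle time and the cumulative discarded work of the jobs of level at most $y$, each divided by $v$.

\begin{lemma}\label{lem:basic}
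Let $w\le y$ and $s\le r<t$.
\begin{itemize}
\item[(a)] $\beta_y=\Rf(X_y-L_y)=X_y-X_y(s)-L_y+I_y$.
\item[(b)] $I_w-I_y$ is nondecreasing. If $t-r<\tm$, its increment over $[r,t]$ is at least $M((w,y]\times(r,t])-\beta_y(t)$.
\item[(c)] $I_y(t)-I_y(r)\ge\inf_{s\le u\le r}X_w(u)-X_w(t)-M((w,y]\times[r-\tM,t])$.
\item[(d)] Let $s<s'$. Whenever the system started at $s$ is empty at an instant after $s'$, so is the system started at $s'$, and the two coincide from then on.
\end{itemize}
\end{lemma}

\begin{proof}
The second expression in (a) is conservation of work. The first follows because $\beta_y\ge0$ and $I_y$ grows only when $\beta_y=0$.

The difference $I_w-I_y$ is the scaled service given to the levels in $(w,y]$. When $t-r<\tm$, a job released in $(r,t]$ cannot be discarded by time $t$, so its work is either served or still pending. This proves (b).

By (a) and the monotonicity of $L_w$, we have $I_w(t)-I_w(r)\ge\inf_{s\le u\le r}X_w(u)-X_w(t)$. Only jobs released in $[r-\tM,t]$ can use this idle time, which gives (c).

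A job is pending at an instant between its release and its deadline if and only if the time since its release during which no higher-priority job was pending is less than its execution time. By induction on priority, adding jobs can only enlarge the set of instants at which a given job is pending. This proves (d).
\end{proof}

\section{Heavy-traffic theory}\label{sec:ht}

\subsection{The heavy-traffic demand}

We consider a sequence of task sets in one of the three models, with $n\to\infty$. Their parameters depend on $n$, and their processes carry a superscript $n$. We make the following assumptions.
\begin{itemize}
\item[(H1)] Every $G_k$ is supported in the fixed interval $[\tm,\tM]$. Execution times are at most $c^{max}$, where $v\to0$ and $c^{max}/v\to0$.
\item[(H2)] We have $(\bar u-1)/v\to x\in\R$. Give $\tau_k$ the level $y_k=x-(\bar u-\bar u_k)/v$. There is a distribution $G$ such that, for all $w<y\le x$,
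\[
v^{-1}\sum_{k:\,w<y_k\le y}u_kG_k\longrightarrow(y-w)\,G\quad\text{weakly}.
\]
\item[(H3)] In (R), $v^{-2}\sum_km_k^2\Var N_k(t)$ has a finite limit $\varrho(t)$ for each $t>0$. In (S), the offsets are \emph{staggered}: for all $y\le x$ and $D>0$,
\[
\sup_t\Big|\sum_{k:\,y_k\le y,\ 1/\lambda_k\le D}m_k\big(N_k(t)-\lambda_kt\big)\Big|=o(v),\qquad
\sup_t\Big|\sum_ks_k^2\big(N_k(t)-\lambda_kt\big)\Big|=o(v^2).
\]
\end{itemize}
The distribution $G$ describes only the tasks with $\bar u_k=1+O(v)$. The other tasks may have any deadline distributions on $[\tm,\tM]$.

\begin{example}\label{ex:main}
Let all periods equal $T$, and let execution times be distributed as $\bar uT\xi/n$, where $\xi>0$ is bounded, with mean $1$ and variance $\sigma^2>0$. Take $\bar u=1+z\sigma/\sqrt n$. Then $v=\bar u\sigma\sqrt{T/n}$, $x=z/\sqrt T$, and $G$ is the point mass at $T$. Let the offset of $\tau_k$ be $T$ times the fractional part of $k(1+\sqrt5)/2$. The counting error of this sequence is $O(\log n)$ \cite{kuipers}, so the offsets are staggered. The same construction applies type by type to finitely many task types, for instance in rate-monotonic order. Independent uniform offsets instead give an instance of (R) with $\varrho\ne0$.
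\end{example}

Let $Z=B+Y$, where $B$ is two-sided and $Y$ is an independent centered Gaussian process with stationary increments and $\Var Y(t)=\varrho(|t|)$. In (S) and (P) we set $Y=0$. We speak of the \emph{Brownian case} when $Y=0$. It also includes (R) when $\sum_km_k^2=o(\sum_ks_k^2)$.

\begin{lemma}\label{lem:input}
Assume (H1)--(H3). Then $Z$ has continuous paths and, jointly in law,
\begin{equation}\label{eq:input}
X^n_x\to Z+x\,\id\ \text{ locally uniformly},\qquad M^n\to dy\otimes dr\otimes G\ \text{ vaguely on }(-\infty,x]\times\R\times[\tm,\tM].
\end{equation}
Moreover $Z(t)/t\to0$ almost surely as $|t|\to\infty$, and for all $y\le x$ and $\eta>0$,
\begin{equation}\label{eq:tail}
\lim_{K\to\infty}\limsup_n\Pr\big(|X^n_y(t)-yt|>\eta|t|\text{ for some }|t|\ge K\big)=0.
\end{equation}
\end{lemma}

\begin{proof}
In (R) and (P) the mean of $M^n$ is $v^{-1}\sum_ku_k\,\delta_{y_k}\otimes dr\otimes G_k$, which converges by (H2). In (S) the same holds up to an error that vanishes on boxes by (H3). Tasks are independent, and the second moment of an execution time of $\tau_k$ is at most $c^{max}m_k$. Hence the variance of the mass of a bounded box is $O(c^{max}/v)$, and $M^n$ converges in probability.

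Let $Z^n=(W_x-\bar u\,\id)/v$. In (P) this is a centered compound Poisson process with variance $|t|$ and vanishing jumps, so it converges to $B$. In the other models write $Z^n=B^n+Y^n$, with $Y^n=v^{-1}\sum_km_k(N_k-\lambda_k\id)$. Given the releases, $B^n$ has independent centered jumps bounded by $c^{max}/v$, and its variance at $t>0$ is $v^{-2}\sum_ks_k^2N_k(t)$. This quantity tends to $t$ by (H3) in (S). In (R) it has mean $t$ and variance $O((c^{max}/v)^2)$. Thus the conditional law of $B^n$ converges in probability to that of $B$, and it remains to show that $Y^n\to Y$.

In (S) this is part of (H3). In (R), taking $t=\tm/2$ in (H3) shows that $\sum_k(m_k/v)^2$ is bounded. Lindeberg's theorem gives the finite-dimensional limits. Consider two adjacent intervals of total length $\delta<\tm$. The increments of $N_k$ on them are indicators of disjoint events of probability $O(\delta)$. Expanding the product therefore bounds the expected product of the two squared increments of $Y^n$ by $O(\delta^2)$. Also $\varrho(\delta)=O(\delta)$, so $Y$ is continuous, and \cite[Theorem 13.5]{billingsley} gives the convergence.

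For \eqref{eq:tail}, let $Z^n$ now be the centered scaled demand of the levels at most $y$. Uniformly in $n$, its increments over length $t$ have second moment $O(1+t)$, and its oscillations over length $\tm/2$ have second moment $O(1)$. For the martingale parts this is Doob's inequality. For $Y^n$ in (S) it is (H3). For $Y^n$ in (R), the first bound follows from Wald's second identity. The second follows by attaching independent random signs to the tasks and applying Doob's inequality given the releases, of which each task has at most one in the interval. The Rademacher--Menshov inequality now gives $\E\sup_{|t|\le K}Z^n(t)^2=O(K\log^2K)$ for $K\ge2$, and this bound passes to $Z$. Summing Chebyshev's inequality over dyadic $K$ proves both claims, since the drift of $X^n_y$ tends to $y$.
\end{proof}

\subsection{The limit backlog}

We also write $G$ for its distribution function, and put $\varphi(a)=\int_0^a(1-G(b))\,db$. Consider a thin band of levels of width $dy$, which has been denied service for a time $a$. Its pending work should be $\varphi(a)\,dy$, and it should lose work at rate $G(a)\,dy$. This motivates the next definition. Throughout this subsection $Z$ is an arbitrary continuous function.

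\begin{definition}[Limit backlog]\label{def:limit}
Let $(\beta_y)_{y\le x}$ be continuous nonnegative functions on $[s,\infty)$, nondecreasing in $y$, with $\beta_y(s)=0$. Let $a_y(t)=t-\max\{r\le t:\beta_y(r)=0\}$. The family is a \emph{limit backlog driven by $Z$ and started at $s$} if
\begin{align}
\beta_y(t)&=\int_{-\infty}^y\varphi(a_w(t))\,dw,\label{eq:profile}\\
\beta_y&=\Rf(Z+y\,\id-L_y),\qquad L_y(t)=\int_{-\infty}^y\int_s^tG(a_w(r))\,dr\,dw<\infty.\label{eq:reflect}
\end{align}
Its idle time is $I_y(t)=\beta_y(t)-Z(t)+Z(s)-y(t-s)+L_y(t)$.
\end{definition}

The ages depend discontinuously on the backlog, so uniqueness does not follow from a Lipschitz estimate. We obtain it by comparing two solutions along the levels.

\begin{proposition}\label{prop:unique}
There is at most one limit backlog driven by $Z$ and started at $s$. Its restriction to $[s,t]$ is determined by the increments of $Z$ on $[s,t]$.
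\end{proposition}

\begin{proof}
Suppose that two solutions $\beta$ and $\tilde\beta$ agree up to time $t_0$, and let $t_0<t_1\le t_0+\tm$. It suffices to show that they agree up to $t_1$. The functions
\[
\ell_y(t)=\int_{t_0}^tG\big(a_y(t_0)+r-t_0\big)\,dr,\qquad e_y(t)=\beta_y(t_0)+Z(t)-Z(t_0)+y(t-t_0)
\]
are common to both. Let $\sigma_y$ be the first zero of $\beta_y$ in $[t_0,t_1]$, or $t_1$ if there is none. It is nondecreasing in $y$. On $(\sigma_y,t_1)$ the age $a_y$ is below $\tm$, so $G(a_y)=0$. Hence, for $t\in[t_0,t_1]$,
\begin{equation}\label{eq:step}
L_y(t)-L_y(t_0)=\int_{-\infty}^y\ell_w(t\wedge\sigma_w)\,dw .
\end{equation}
Let $\Lambda(y)=\int_{-\infty}^y\ell_w(\sigma_w)\,dw$. We claim that
\begin{equation}\label{eq:claim}
\Lambda(y)\le e_y(t)\ \text{ for } t_0\le t\le\sigma_y,\qquad\text{and}\qquad\Lambda(y)=e_y(\sigma_y)\ \text{ if }\sigma_y<t_1.
\end{equation}
No reflection takes place on $[t_0,\sigma_y]$, so on this interval $e_y(t)=\beta_y(t)+L_y(t)-L_y(t_0)$. With \eqref{eq:step}, this gives the equality. For the inequality, take $w\le y$ with $\delta=\sigma_w-t>0$, and put $a=a_w(t)$. Since $\delta\le\tm$, we have $\varphi(a+\delta)\ge\varphi(\delta)=\delta$. Therefore
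\[
\ell_w(\sigma_w)-\ell_w(t)=\int_a^{a+\delta}G=\delta+\varphi(a)-\varphi(a+\delta)\le\varphi(a).
\]
Integrating over $w$ and using \eqref{eq:profile} gives $\Lambda(y)-(L_y(t)-L_y(t_0))\le\beta_y(t)$, which proves \eqref{eq:claim}.

Define $\tilde\sigma$ and $\tilde\Lambda$ in the same way. If $\tilde\sigma_y<\sigma_y$, then \eqref{eq:claim} gives $\Lambda(y)\le e_y(\tilde\sigma_y)=\tilde\Lambda(y)$. Thus, wherever $\Lambda-\tilde\Lambda$ is positive, its density $\ell_y(\sigma_y)-\ell_y(\tilde\sigma_y)$ is nonpositive. As $\Lambda-\tilde\Lambda$ tends to $0$ at $-\infty$, it is nowhere positive. By symmetry $\Lambda=\tilde\Lambda$, so $\ell_y(\sigma_y)=\ell_y(\tilde\sigma_y)$ for almost every $y$. Since $\ell_y(t\wedge\sigma_y)=\ell_y(t)\wedge\ell_y(\sigma_y)$, equation \eqref{eq:step} gives $L=\tilde L$ up to $t_1$. Then \eqref{eq:reflect} gives $\beta=\tilde\beta$ up to $t_1$.
\end{proof}

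\begin{proposition}\label{prop:conv}
Let deterministic job systems with levels at most $x$, all started at $s$, satisfy \eqref{eq:input} on $[s,\infty)$. Then the limit backlog driven by $Z$ exists, and $\beta^n_y\to\beta_y$ and $I^n_y\to I_y$ locally uniformly. Moreover, for $w<y$ and $s\le r<t$,
\begin{equation}\label{eq:strict}
\beta_y\text{ has a zero in }(r,t]\quad\Longrightarrow\quad I_w(t)-I_w(r)>I_y(t)-I_y(r).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Compactness.} Subtracting the mass of the levels in $(y,x]$ shows that the increments of $X^n_y$ converge to those of $Z+y\,\id$, locally uniformly in $(y,t)$. Fix a horizon $H$, and choose $y_0<\min(x,0)$ such that $|y_0|\tm$ exceeds the oscillation of $Z$ on $[s,H]$. Suppose that a job of level at most $y_0$ is discarded at $t\le H$. The busy period of level $y_0$ containing it began at some $r\le t-\tm$, and $X^n_{y_0}(t)\ge X^n_{y_0}(r-)$. This is impossible for large $n$, so $L^n_{y_0}(H)=0$.

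The function $L^n_y(t)$ is nondecreasing in both variables. Its increment from $(y,t)$ to $(y',t')$ comes from jobs of level in $(y_0,x]$, released before $H$, whose level lies in $(y,y']$ or whose absolute deadline lies in $(t,t']$. Their limiting mass is $O(y'-y+t'-t)$. Hence every subsequence has a further subsequence along which $L^n$ converges locally uniformly to a continuous function $L$. By Lemma~\ref{lem:basic}(a), $\beta^n$ and $I^n$ converge too, and $\beta_y=\Rf(Z+y\,\id-L_y)$. Passing to the limit in Lemma~\ref{lem:basic}(b), on a short interval that ends at the zero, gives \eqref{eq:strict}.

\emph{Identification.} For $r<t$, call $(y,r,t)$ \emph{served} if $I_y(t)>I_y(r)$, and \emph{starved} if $\beta_y>0$ on $[r,t]$. These conditions are open and exclude each other. For fixed $r$ and $t$, \eqref{eq:strict} shows that at most one level has a zero in $(r,t]$ without being served. For fixed $y$, only countably many $r$ are left endpoints of excursions of $\beta_y$. So almost every $(y,r)$ is served or starved, both for fixed $t$ and for $t=r+D$ with $D$ fixed.

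Consider a job of level $y$ released at $r$, and let $t$ be no later than its deadline. On compact sets of served triples, for large $n$, level $y$ is idle at some instant of $(r,t)$, so the job is complete by $t$. On compact sets of starved triples there is $\delta>0$ such that $\beta^n_{y-\delta}>0$ on $[r,t]$ for large $n$, so the job has received no service by $t$. The jobs outside such compact sets have arbitrarily small limiting mass in any bounded region.

In the limit, the work discarded by time $t$ is therefore the mass of the $(y,r,D)$ with $r+D\le t$ and $a_y(r+D)>D$. The work pending at $t$ is the mass of those with $r\le t<r+D$ and $a_y(t)>t-r$. Each positive value is taken by $a_y$ at countably many instants, so the atoms of $G$ play no role. For $y'<y$ we obtain
\[
L_y(t)-L_{y'}(t)=\int_{y'}^y\int_s^tG(a_w(u))\,du\,dw,\qquad \beta_y(t)-\beta_{y'}(t)=\int_{y'}^y\varphi(a_w(t))\,dw .
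\]
As $y'\to-\infty$, $L_{y'}(t)$ is eventually zero, and $\beta_{y'}(t)\le\Rf(Z+y'\id)(t)\to0$ by continuity of $Z$. Thus $\beta$ is a limit backlog, and Proposition~\ref{prop:unique} gives convergence of the whole sequence.
\end{proof}

\begin{corollary}\label{cor:exist}
Every continuous $Z$ drives a unique limit backlog started at $s$. It is defined for all real levels, depends continuously on $Z$, and is a limit of job systems as in Proposition~\ref{prop:conv}.
\end{corollary}

\begin{proof}
Only the increments of $Z$ matter. Fix $x$, let $v\to0$ and $K=v^{-1/2}$, and choose $K$-Lipschitz functions $Z_v\to Z$. At each instant $r$ of a grid of mesh $v^2$, release one job of level $x-K$ and size
\[
v^2\big(1+v(x-K)\big)+v\big(Z_v(r+v^2)-Z_v(r)\big),
\]
which is positive for small $v$. Also release jobs of total size $v^3K$, whose levels and deadlines discretize $dy\otimes G$ on $(x-K,x]$ with vanishing mesh. These systems satisfy \eqref{eq:input}. The solutions for different $x$ are consistent by uniqueness. Continuity in $Z$ follows by applying Proposition~\ref{prop:conv} to a diagonal sequence of such systems.
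\end{proof}

\subsection{Steady-state backlog}

From now on $Z=B+Y$ again. Let $w\le x$, $w<0$ and $f=Z+w\,\id$. By Lemma~\ref{lem:basic}(c), every limit backlog started at or before $r$ satisfies
\begin{equation}\label{eq:drop}
I_x(t)-I_x(r)\ge\inf_{u\le r}f(u)-f(t)-(x-w)(t-r+\tM).
\end{equation}
The infimum is finite by Lemma~\ref{lem:input}. Let $\delta_j$ be the right-hand side for $[r,t]=[j,j+1]$.

\begin{proposition}\label{prop:steady}
Almost surely $I_x(t)\to\infty$ as $t\to\infty$. For each $r$, the restriction of $(\beta_y)_{y\le x}$ to $[r,\infty)$, together with the increments of the idle times there, is almost surely the same for all sufficiently early starting times. Under (H1)--(H3), if $s_n\to-\infty$, then
\begin{equation}\label{eq:couple}
\lim_{K\to\infty}\liminf_n\Pr\big(\text{the $n$-th systems started at $s_n$ and at $-K$ coincide on }[0,\infty)\big)=1.
\end{equation}
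\end{proposition}

\begin{proof}
Write $\delta_j=-Q_j-(B(j+1)-B(j))$. The variables $Q_j$ are finite and identically distributed. Each $Q_j$ is determined by $Y$ and the increments of $B$ before $j$. Given this information, on $\{Q_j\le A\}$ we have $\delta_j>1$ with probability at least $p=\Phi(-A-1)$. Among $m$ consecutive indices, more than half have $Q_j>A$ with probability at most $2\Pr(Q_0>A)$. So the probability that none of them has $\delta_j>1$ is at most
\[
2\Pr(Q_0>A)+(1-p)^{m/2}.
\]
Let $m\to\infty$ and then $A\to\infty$. Almost surely every half-line contains an index with $\delta_j>1$, and this gives $I_x(t)\to\infty$.

Suppose that $\delta_j>1$ and $s<s'\le j$. The job systems approximating the solution started at $s$ are eventually empty somewhere in $(j,j+1)$. By Lemma~\ref{lem:basic}(d) and Proposition~\ref{prop:conv}, the solutions started at $s$ and $s'$ coincide after $j+1$. This proves the second claim.

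Finally, take the lower bound of Lemma~\ref{lem:basic}(c) for the $n$-th system, with the infimum extended to $(-\infty,j]$. By \eqref{eq:input} and \eqref{eq:tail}, these bounds converge in law to $\delta_j$, jointly for $-K\le j\le-1$. Lemma~\ref{lem:basic}(d) then gives \eqref{eq:couple}.
\end{proof}

We call the process obtained as $s\to-\infty$ the \emph{steady-state limit backlog}. It is a function of the increments of $Z$ that commutes with time shifts, so it is stationary.

\subsection{The heavy-traffic theorem}

\begin{theorem}\label{thm:limit}
Assume (H1)--(H3). Let the $n$-th system be started at $s_n\to-\infty$, and let its tagged job satisfy $C/v\to c\in[0,\infty)$ in probability. In the steady-state limit backlog driven by $Z$, set
\[
R_x=\inf\{t\ge0:I_x(t)-I_x(0)>c\}.
\]
Then for every $t>0$ we have $\Pr(R_x=t)=0$ and
\[
\lim_{n\to\infty}\Pr(R^n>t)=\Pr(R_x>t).
\]
For fixed $Z$, $G$, $c$ and $t$, this limit lies strictly between $0$ and $1$. It is nondecreasing in $x$, and it tends to $0$ as $x\to-\infty$ and to $1$ as $x\to+\infty$.
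\end{theorem}

\begin{proof}
Put $S_y=I_y(t)-I_y(0)$. Let $E_y$ be the event that $S_y=c$ and $\beta_y$ has a zero in $(0,t]$. First consider the solution started at $-K$. By \eqref{eq:strict} the events $E_y$ are disjoint, so some $E_y$ has probability zero. By Definition~\ref{def:limit}, level $y$ of the solution driven by $Z$ is level $x$ of the solution driven by $Z+(y-x)\id$. By the Cameron--Martin theorem applied to $B$, the increments of these two drivers on $[-K,t]$ have equivalent laws. Hence $\Pr(E_x)=0$. By Proposition~\ref{prop:steady} this also holds in the steady state.

In the steady state, stationarity implies that $0$ is almost surely not one of the countably many left endpoints of excursions of $\beta_x$. So almost surely one of three cases holds:
\[
S_x>c,\qquad S_x<c,\qquad\text{or}\qquad\beta_x>0\text{ on }[0,t].
\]
In the first case $R_x<t$, and in the other two $R_x>t$.

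By Skorokhod's representation theorem we may assume that \eqref{eq:input} and $C/v\to c$ hold almost surely. Apply Proposition~\ref{prop:conv} to the systems started at $-K$, on the event that their limit agrees with the steady state on $[0,\infty)$. Each of the three cases is stable under uniform convergence. So for large $n$ the tagged job of these systems finishes by $t$ exactly when $R_x<t$. Letting $K\to\infty$ and using Proposition~\ref{prop:steady} proves the convergence.

By Lemma~\ref{lem:basic}(b), $S_x$ is nonincreasing in $x$, which gives the monotonicity. Apply \eqref{eq:drop} on $[0,t]$. The choice $w=x$ gives $S_x\to\infty$ as $x\to-\infty$. For any $x$ it gives $\Pr(S_x>c)>0$, because $B(t)$ is unbounded below and independent of the other terms. If $x>0$ and $\beta_x$ has a zero in $(0,t]$, then Lemma~\ref{lem:basic}(b) yields $I_0(t)-I_0(-\tm/2)\ge x\tm/2$. So almost surely $S_x=0$ for all large $x$, both in the steady state and for the solution started at $-\tm$. For the latter, equivalence of laws then gives $\Pr(S_x=0)>0$ for every $x$. By Lemma~\ref{lem:basic}(d), the steady state has no more idle time than that solution. Therefore $\Pr(R_x>t)>0$.
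\end{proof}

The limit is continuous in $t>0$, so the convergence is locally uniform in $t$. It can therefore be integrated against an independent random deadline in $[\tm,\tM]$. The miss probability of a job rises from $0$ to $1$ across a window of utilizations of width of order $v$, and $\bar u=1$ lies inside this window.

\section{Time demand analysis}\label{sec:tda}

We now compute the law of $R_x$ in the Brownian case. The key fact is that a level forgets its past whenever it is idle, whatever has been discarded before. In Section~\ref{sec:exact} we apply the same fact to finite systems.

\subsection{Idle times}

Let $Z=B$ and start the limit backlog at $0$. Set $\theta_x(c)=\inf\{t:I_x(t)>c\}$, and let $T_0\ge\tm$ be the smallest point of the support of $G$.

\begin{lemma}\label{lem:sub}
For each $x$, the process $\theta_x$ is a subordinator with zero drift. For $t\le T_0$ we have $\Pr(\theta_x(c)<t)=\Pr(\theta^0_x(c)<t)$. The L\'evy measure $\nu_x$ of $\theta_x$ satisfies $\bar\nu_x=\kappa_x$ on $(0,T_0)$.
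\end{lemma}

\begin{proof}
By Propositions~\ref{prop:unique} and~\ref{prop:steady}, $\theta_x(c)$ is a finite stopping time. At that time $\beta_x$ vanishes, and so does every $\beta_y$ with $y\le x$. The later evolution of these levels thus satisfies Definition~\ref{def:limit} with starting time $\theta_x(c)$. Uniqueness and the strong Markov property of $B$ show that $\theta_x$ has independent stationary increments.

On $[0,T_0)$ all ages are below $T_0$. Hence $L_x=0$ and $\beta_x=\Rf(B+x\,\id)$ on $[0,T_0]$, which gives the second claim. The zero set of this reflected Brownian motion is null, so the drift is zero. The tail of $\nu_x$ follows from \eqref{eq:kappa} on letting $c\downarrow0$.
\end{proof}

\subsection{Busy period distribution}

The measure $\nu_x$ counts the busy periods of level $x$ per unit of idle time. Let $\mu_x=\int t\,\nu_x(dt)$.

\begin{theorem}\label{thm:coag}
Let $Z=B$. Every $\mu_x$ is finite, and $(\nu_x)_{x\in\R}$ is the only measurable family of measures on $(0,\infty)$ with finite means such that
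\begin{gather}
\bar\nu_x(t)-\bar\nu_w(t)=\int_w^x\int_{(0,t)}\varphi(a)\,\bar\nu_y(t-a)\,\nu_y(da)\,dy\qquad\text{for all $w<x$ and almost all $t$},\label{eq:coag}\\
\int_0^\infty|\bar\nu_x-\kappa_x|=o(x^{-2})\qquad\text{as }x\to-\infty.\label{eq:bc}
\end{gather}
The means are given by
\begin{equation}\label{eq:mean}
\frac1{\mu_x}=\lim_{w\to-\infty}|w|\exp\left(-\int_w^x\int_0^\infty(1-G(t))\,\bar\nu_y(t)\,dt\,dy\right).
\end{equation}
The response time $R_x$ has the law of $U+\theta_x(c)$, where $U$ is independent of $\theta_x$ and has density $\bar\nu_x/\mu_x$.
\end{theorem}

\begin{proof}
\emph{The equation.} Substituting \eqref{eq:profile} and the formula for $L_y$ in the definition of $I_y$ gives
\[
I_w(t)-I_x(t)=\int_w^x\Big[\int_0^t\big(1-G(a_y(r))\big)\,dr-\varphi(a_y(t))\Big]dy .
\]
The bracket is the sum of $\varphi(\text{length})$ over the excursions of $\beta_y$ completed by time $t$, plus the measure of the zeros of $\beta_y$ in $[0,t]$. Apply \eqref{eq:strict} to intervals with rational endpoints. For all but countably many $y$, every positive zero of $\beta_y$ lies in the support of $dI_y$, which is the closed range of $\theta_y$. By Lemma~\ref{lem:sub} and Fubini's theorem, almost surely
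\[
I_w(t)-I_x(t)=\int_w^x\sum_{c:\ \theta_y(c)\le t}\varphi(\Delta\theta_y(c))\,dy .
\]
Let $\psi_y$ be the Laplace exponent of $\theta_y$, and let $\omega_y(q)=\int\varphi(t)e^{-qt}\nu_y(dt)$. We have
\[
\E\int_0^\infty qe^{-qt}I_y(t)\,dt=\int_0^\infty\E e^{-q\theta_y(c)}\,dc=\frac1{\psi_y(q)}.
\]
Together with \eqref{eq:comp}, this gives $1/\psi_w-1/\psi_x=\int_w^x(\omega_y/\psi_y)\,dy$. So $y\mapsto\psi_y(q)$ is locally absolutely continuous, and
\begin{equation}\label{eq:laplace}
\partial_y\psi_y(q)=\omega_y(q)\,\psi_y(q).
\end{equation}
After division by $q$ and integration in $y$, this is the Laplace transform of \eqref{eq:coag}.

\emph{The boundary condition and the means.} Let $w<0$. Since $L_w\ge0$, we have $\theta_w\le\theta^0_w$, so $\mu_w\le1/|w|=\int_0^\infty\kappa_w$. The two tails agree on $(0,T_0)$. By \eqref{eq:intkappa},
\[
\int_0^\infty|\bar\nu_w-\kappa_w|\le2\int_{T_0}^\infty\kappa_w=\frac{4h(w\sqrt{T_0})}{|w|},
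\]
which decays faster than any power of $|w|$. This proves \eqref{eq:bc} and $|w|\mu_w\to1$. Next, \eqref{eq:laplace} gives $\psi_x(q)/\psi_w(q)=\exp\int_w^x\omega_y(q)\,dy$. Letting $q\downarrow0$ yields
\[
\mu_x=\mu_w\exp\int_w^x\omega_y(0)\,dy,\qquad\omega_y(0)=\int_0^\infty(1-G)\,\bar\nu_y .
\]
By \eqref{eq:coag} the tails increase with the level, so $\omega_y(0)\le\int_0^{\tM}\bar\nu_x<\infty$ for $y\le x$. Hence $\mu_x$ is finite, and \eqref{eq:mean} follows.

\emph{Uniqueness.} Let $\nu'$ be another solution, with means $\mu'_y$, and let $d_y=\bar\nu_y-\bar\nu'_y$. Both means are nondecreasing in $y$, so $y\mapsto d_y$ is locally absolutely continuous in $L^1(0,\infty)$. Its derivative is
\[
\partial_yd_y(t)=\int_{(0,t)}\varphi(a)\,d_y(t-a)\,\nu'_y(da)+\int\nu_y(db)\int_{((t-b)^+,\,t]}\varphi\,d(\nu_y-\nu'_y).
\]
Since $\varphi(a)\le a$, the first term has norm at most $\mu'_y\|d_y\|_1$. Extend $\varphi d_y$ by zero on $(-\infty,0]$. Integration by parts turns the inner integral of the second term into
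\[
(\varphi d_y)(t-b)-(\varphi d_y)(t)+\int_{(t-b)^+}^t(1-G)\,d_y .
\]
Multiply this by the sign of $d_y(t)$ and integrate over $t$. The first two terms together contribute at most $0$, and the third at most $b\|d_y\|_1$. Exchanging the integrals over $t$ and $b$ is allowed, because the inner integral has $L^1$ norm at most $b(\mu_y+\mu'_y)$. Therefore, for almost every $y$,
\[
\frac d{dy}\|d_y\|_1\le(\mu_y+\mu'_y)\,\|d_y\|_1 .
\]
By \eqref{eq:bc}, both means equal $1/|y|+o(y^{-2})$ at $-\infty$. For fixed $x$, Gr\"onwall's lemma gives $\|d_x\|_1\le O(w^2)\|d_w\|_1$ as $w\to-\infty$. The right-hand side tends to $0$ by \eqref{eq:bc}.

\emph{The response time.} For the solution started at $-K$, the wait from time $0$ until $I_x$ next increases has the law of the overshoot of $\theta_x$ above $K$. By the strong Markov property, the further wait until $I_x$ has increased by more than $c$ is an independent copy of $\theta_x(c)$. The measure $\nu_x$ is infinite since $\kappa_x(0+)=\infty$. Let $K\to\infty$, and apply the renewal theorem and Proposition~\ref{prop:steady}.
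\end{proof}

\begin{remark}
Let $\rho_x=\nu_x/\mu_x$, which counts busy periods per unit of real time. For $f(t)=1-e^{-qt}$, equation \eqref{eq:laplace} becomes
\[
\partial_x\int f\,d\rho_x=\frac{\mu_x}2\iint\big(\varphi(a)+\varphi(b)\big)\big(f(a+b)-f(a)-f(b)\big)\,\rho_x(da)\,\rho_x(db).
\]
This is Smoluchowski's coagulation equation with kernel $\varphi(a)+\varphi(b)$ and clock $\mu_x\,dx$. Without discarding the kernel is $a+b$, and the solution is the inverse Gaussian one, with tail $\kappa_x$ \cite{bertoin02}. Its clock $dx/|x|$ diverges at $\bar u=1$. Discarding bounds the kernel, and the solution continues beyond $\bar u=1$.
\end{remark}

\subsection{Steady-state response time}

When $G$ is the point mass at $T$, formula \eqref{eq:mean} involves $\bar\nu_y$ only on $(0,T)$, where Lemma~\ref{lem:sub} already gives it. The whole effect of earlier discards on the response time distribution up to $T$ then reduces to one factor. Define
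\[
J(z)=\frac1{\sqrt{2e^{1+\gamma}}}\exp\left(-\int_0^zg(w)\,dw\right),\qquad\Psi(z)=1-J(z)\,g(z).
\]

\begin{theorem}\label{thm:closed}
Under the assumptions of Theorem~\ref{thm:limit}, suppose that $Y=0$ and that $G$ is the point mass at $T$. Let $z=x\sqrt T$. For $0<t\le T$,
\begin{equation}\label{eq:closed}
\lim_{n\to\infty}\Pr(R^n\le t)=\frac{J(z)}{\sqrt T}\int_0^t\kappa_x(t-r)\,\Pr\big(\theta^0_x(c)\le r\big)\,dr .
\end{equation}
For $c=0$ this equals $J(z)\sqrt{t/T}\,g(z\sqrt{t/T})$, and the probability of missing the deadline $T$ tends to $\Psi(z)$. The function $\Psi$ increases strictly from $0$ to $1$, and
\[
\Psi(0)=1-\frac2{\sqrt{\pi e^{1+\gamma}}},\qquad\Psi(z)\sim2h(z)\ \ (z\to-\infty),\qquad1-\Psi(z)\sim e^{-1-\gamma-z^2}\ \ (z\to+\infty).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sub} and \eqref{eq:intkappa}, the inner integral in \eqref{eq:mean} is $\sqrt T g(y\sqrt T)$. Hence $\sqrt T/\mu_x=J_0\exp(-\int_0^zg)$, where
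\[
\log J_0=\lim_{A\to\infty}\Big(\log A-\int_0^A\frac{1-2h(-w)}w\,dw\Big).
\]
The function $1-2h(-w)$ increases from $0$ to $1$, with derivative $4\E(N-w)^+$. Integrate by parts and use $\int_0^a(a-w)\log w\,dw=\frac{a^2}2(\log a-\frac32)$. This gives
\[
\log J_0=4\int_0^\infty\E(N-w)^+\log w\,dw=\E\big[N^2\log|N|\big]-\frac32 .
\]
Differentiating $\E|N|^p=2^{p/2}\Gamma(\frac{p+1}2)/\sqrt\pi$ at $p=2$ gives $\E[N^2\log|N|]=1-(\gamma+\log2)/2$. So $J_0=(2e^{1+\gamma})^{-1/2}$ and $1/\mu_x=J(z)/\sqrt T$. Now \eqref{eq:closed} follows from Theorems~\ref{thm:limit} and~\ref{thm:coag} and Lemma~\ref{lem:sub}. The case $c=0$ follows from \eqref{eq:intkappa}, and the value $\Psi(0)$ from $g(0)=\sqrt{8/\pi}$.

By Theorem~\ref{thm:limit}, $\Psi$ is nondecreasing with limits $0$ and $1$. It is analytic, hence strictly increasing. For $z<0$, \eqref{eq:mean} reads $J(z)=|z|e^{\varepsilon(z)}$, with $\varepsilon(z)=\int_{-\infty}^z2h(w)|w|^{-1}dw$. Since $h(z)\sim2\Phi'(z)/|z|^3$ at $-\infty$, we have $\varepsilon(z)=o(h(z))$. Thus $\Psi(z)=1-(1-2h(z))e^{\varepsilon(z)}\sim2h(z)$. Finally, $h(z)+h(-z)=1+z^2$ gives $g(z)-g(-z)=2z$, and so
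\[
J(z)\,J(-z)=J_0^2\,e^{-z^2}.
\]
As $z\to+\infty$ we have $J(-z)\sim z$ and $g(z)\sim2z$, which gives the last equivalent.
\end{proof}

In the setting of Theorem~\ref{thm:closed}, fix a permitted failure rate $\alpha\in(0,1)$. A small job with deadline $T$ has limiting miss probability at most $\alpha$ if and only if $z\le\Psi^{-1}(\alpha)$. The corresponding utilization threshold is
\[
\bar u=1+\Psi^{-1}(\alpha)\,\frac v{\sqrt T}+o(v).
\]

\subsection{Exact response times of finite systems}\label{sec:exact}

We now drop all asymptotic assumptions. Release times are given integers, and those of $\tau_k$ are at most $t_k^{max}$ apart. Execution times are independent nonnegative integers with given laws, and a job is discarded at the next release of its task. This covers periodic tasks with arbitrary integer periods and offsets. An earlier deadline is modeled by releasing a job of length zero at that deadline.

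\begin{theorem}\label{thm:exact}
Let $H=\sum_{k\le n}t_k^{max}$. In this model, the response time distribution of any given job of $\tau_n$ up to its deadline, and hence its miss probability, can be computed exactly with $O(H^4)$ additions and multiplications. This holds at any utilization.
\end{theorem}

\begin{proof}
Call the slot $[t,t+1)$ \emph{$k$-idle} if no job of $\tau_1,\dots,\tau_k$ is pending in it. A job of $\tau_k$ pending in slot $t$ was released after $t-t^{max}_k$. Its state depends only on its execution time and on the $(k-1)$-idle slots since its release. By induction, deleting the jobs released at or before $t-\sum_{i\le k}t_i^{max}$ does not change whether $t$ is $k$-idle. We may therefore restrict the system to $H$ slots, numbered from $0$. We may also truncate the execution times of $\tau_k$ at $t_k^{max}+1$.

Delete the jobs released before $s$, and let $P_k(s,t)$ be the probability that the first $k$-idle slot from $s$ on is $t$. Thus $P_0(s,t)=\mathbf 1_{\{t=s\}}$. After a $k$-idle slot $t'$, the schedule of the first $k$ tasks depends only on jobs released from $t'+1$ on. So the successive $k$-idle slots form a Markov chain with transition probabilities $P_k(t'+1,t)$.

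To compute $P_k(s,\cdot)$ from $P_{k-1}$, let $Q(t,j)$ be the probability of the following event: $t$ is $(k-1)$-idle, no slot in $[s,t)$ is $k$-idle, and $\tau_k$ has $j$ units of pending work at the beginning of slot $t$. Let $r(t)$ be the last release of $\tau_k$ at or before $t$, and let $f_t$ be the probability mass function of that job. Put $r(t)=-\infty$ if there is none. The chain of $(k-1)$-idle slots is independent of the execution times of $\tau_k$. Conditioning on the previous $(k-1)$-idle slot $t'$ gives
\[
Q(t,j)=\sum_{t'=s-1}^{t-1}P_{k-1}(t'+1,t)\times
\begin{cases}
Q(t',j+1)&\text{if }r(t)\le t',\\
f_t(j)\sum_{i\ge1}Q(t',i)&\text{if }r(t)>t'.
\end{cases}
\]
In the first case the same job has run for one unit, in slot $t'$. In the second, any older job has been discarded and the current one has not run yet. The convention $Q(s-1,j)=\mathbf 1_{\{j=1\}}$ accounts for the empty start. Then $P_k(s,t)=Q(t,0)$. Over all $s$, $t$ and $j$, this takes $O(H^3t_k^{max})$ operations, and summing over $k$ gives $O(H^4)$.

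Let the given job be released at $A$. A forward pass through the chain $P_{n-1}$, which counts the visits from $A$ on, gives the probability $V(t,j)$ that $t$ is the $j$-th $(n-1)$-idle slot at or after $A$. This takes $O(H^3)$ operations. The job finishes at an instant $t+1$ no later than its deadline with probability $\sum_{j\ge1}\Pr(C=j)\,V(t,j)$.
\end{proof}

The bound does not involve the hyper-period. With rational input probabilities all numbers have size polynomial in $H$ and the input size, since they are probabilities of events determined by at most $nH$ jobs. When the time parameters are written in binary the problem is \#P-hard. Indeed, for synchronous tasks with a common period it asks for the tail of a sum of weighted Bernoulli variables \cite{krt}.

\section{Numerical values}\label{sec:num}

Table~\ref{tab:values} evaluates the formula for $\Psi$. These are values of the limit and not simulations. For comparison, the table gives the probability that a stationary reflected Brownian backlog, with nothing discarded, stays positive for a time $T$. By \eqref{eq:intkappa} this is $2h(z)$ for $z<0$. For $z\ge0$ that backlog has no steady state, and the probability tends to $1$ over time.

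\begin{table}[h]
\centering
\caption{Limiting miss probability of a small job, with $z=\lim(\bar u-1)\sqrt T/v$}\label{tab:values}
\begin{tabular}{|l||c|c|c|c|c|c|}
\hline
$z$ & $-2$ & $-1$ & $-0.5$ & $0$ & $0.5$ & $1$\\
\hline\hline
late jobs discarded, $\Psi(z)$ & $0.010$ & $0.110$ & $0.260$ & $0.487$ & $0.727$ & $0.897$\\
\hline
late work kept in the backlog & $0.012$ & $0.151$ & $0.419$ & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

By Theorem~\ref{thm:closed}, the ratio of the two rows tends to $1$ as $z\to-\infty$. Within this limit model, keeping late work in the backlog is therefore accurate for very small failure rates. At $\bar u=1$ it overestimates the miss probability by a factor of more than two.

\section{Future work}\label{sec:future}

\subsection{Non-Brownian demand}
When $Y\ne0$, Theorem~\ref{thm:limit} still identifies the limit. However, the releases may carry memory across idle instants, and Lemma~\ref{lem:sub} is no longer available. The first open case is a formula for periodic tasks with independent uniform offsets.

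\subsection{Error bounds and short deadlines}
We prove no rate of convergence, so $\Psi$ is not a certified bound for a given finite system. The assumption $\tm>0$ is used in Proposition~\ref{prop:unique}. Removing it would cover Poisson releases whose deadlines are the next releases.

\section{Conclusion}

For many light independent tasks with deadlines in a fixed range, fixed-priority scheduling with discarding has a non-degenerate heavy-traffic limit on both sides of utilization one. When the demand is Brownian, its busy periods solve a coagulation equation whose kernel is set by the deadline distribution, and the inverse Gaussian law corresponds to the absence of discarding. With a common deadline near the critical level, this yields the response time distribution up to that deadline and the asymptotic utilization threshold for each permitted failure rate. Regeneration at idle instants also gives an exact pseudo-polynomial analysis of finite systems with given integer releases.

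\end{document}
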